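# A Convexity Proof of the Perturbed-Kullback-Leibler Tail Bounds for Beta and Dirichlet Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Perrault's perturbed Kullback–Leibler (KL) tail bound for Dirichlet processes (DPs) [8], over the whole range of perturbations allowed there. A normalized Beta tail is convex in the logarithm of its argument, so the Beta case comes down to the sign of one derivative at one point. Jensen's inequality and the Markov–Krein identity then carry the bound to DPs. The argument also gives a stronger result, in which the perturbation is spread proportionally instead of being placed on the lowest available values of the integrand.

## 1 Introduction

Let $B\sim\mathrm{Beta}(a,b)$ with $a,b>0$. Its tail

$$
\mathbb P(B\ge u)=\frac{\Gamma(a+b)}{\Gamma(a)\Gamma(b)}\int_u^1r^{a-1}(1-r)^{b-1}\,dr
$$

has no elementary expression in general, and is often replaced by an exponential bound. Several such bounds have the form

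$$
\log\mathbb P(B\ge u)\le-(a+b-m)\,\mathrm{kl}\Big(\frac{a-m}{a+b-m},u\Big),\qquad \frac{a-m}{a+b-m}\le u\le1,\tag{1.1}
$$

where $\mathrm{kl}(x,u)\triangleq x\log\frac xu+(1-x)\log\frac{1-x}{1-u}$. The bound improves as the *perturbation* $m$ grows. Table 1 lists values for which it is known.

| Perturbation $m$ | Parameters | Reference |
|---|---|---|
| $0$ | $a,b>0$ | Dümbgen [2] |
| $1+\frac{a-1}{b+1}$ | $a\ge1,\ b>0$ | Henzi and Dümbgen [5] |
| $S(a,b,u)$, defined in Section 2 | $a,b>0$ | Perrault [7, 8] |

*Table 1: Admissible perturbations in (1.1), in increasing order.*

For DPs, the case $m=0$ is a Chernoff bound for the Gamma process (see [9]). Perturbations of mass at most one were treated by superadditivity in [7], which also studies larger ones by reduction to the Beta case. The main theorem of [8] (Theorem 3.1 there) allows any mass up to $S$.

The proof in [8] first compares the Beta tail with its bound, by a case analysis of where the ratio of their derivatives crosses $1$. It then needs the monotonicity of $S$ in its last argument. The passage to DPs uses a coupling on an enlarged space, followed by a proposition on the expectation of a random KL bound over a partition.

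We replace these steps by two observations. The first is that $\mathbb P(B\ge y)/(y^{a-m}(1-y)^b)$ is convex in $\log y$ when $a>1$. This removes both the case analysis and the monotonicity of $S$. The second is that the perturbation only lowers an exponent from $a$ to $a-m$ in the Markov–Krein identity. Jensen's inequality then takes the place of the coupling and of the proposition on partitions.

The threshold $S$ and the idea of conditioning down to a single Beta variable are Perrault's. No result of [7, 8] is assumed, and the only outside facts we use are the standard properties of the Gamma process recalled next.

### 1.1 Notation and preliminaries

Throughout, $\Omega$ is a compact metric space and measures on it are finite, non-negative and Borel. For a measure $\rho\ne0$, the Gamma process $G\sim\mathcal G(\rho)$ gives independent masses $G(A)\sim\mathrm{Gamma}(\rho(A),1)$ to disjoint sets $A$. We use three classical facts [3, 10].

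- The sum of independent Gamma processes with shapes $\rho_1,\rho_2$ has law $\mathcal G(\rho_1+\rho_2)$.
- The normalized measure $X=G/G(\Omega)$ has the Dirichlet process law $\mathrm{DP}(\rho)$ and is independent of $G(\Omega)$.
- For continuous $k:\Omega\to(-\infty,1)$,

$$
\mathbb E\Big[\Big(1-\int k\,dX\Big)^{-\rho(\Omega)}\Big]=\mathbb E\Big[e^{\int k\,dG}\Big]=\exp\Big(-\int\log(1-k)\,d\rho\Big).\tag{1.2}
$$

In (1.2), the first equality comes from integrating out $G(\Omega)$, and the second is the moment generating function of $G$. Together they form the Markov–Krein, or Cifarelli–Regazzini, identity [1], derived in this way in [10].

For continuous $f:\Omega\to\mathbb R$, write $f_{\min}$ and $f_{\max}$ for its extreme values. For a probability measure $\nu$, let

$$
\mathcal K_{\inf}(\nu,u,f)\triangleq\inf\Big\{\mathrm{KL}(\nu\|\mu):\ \mu(\Omega)=1,\ \int f\,d\mu\ge u\Big\},
$$

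where $\mathrm{KL}(\nu\|\mu)$ is $\int\log\frac{d\nu}{d\mu}\,d\nu$ if $\nu\ll\mu$, and $\infty$ otherwise. The following duality is well known [6, 4]. Its usual proof is included in the Appendix.

**Lemma 1.1** (Dual form of $\mathcal K_{\inf}$). *For $u\in[f_{\min},f_{\max})$,*

$$
\mathcal K_{\inf}(\nu,u,f)=\sup_{0\le\lambda<1/(f_{\max}-u)}\int\log\big(1-\lambda(f-u)\big)\,d\nu .
$$

## 2 Perturbed-KL for Beta distributions by convexity

For $a,b>0$ and $q\in[0,1]$, the threshold of [8] is

$$
S(a,b,q)\triangleq\begin{cases}
a&\text{if }a\le1\text{ or }q=0,\\[1mm]
a-b\,\dfrac{a-1}{b+1}&\text{if }a>1,\ q=1,\\[3mm]
a-\dfrac{bq}{1-q}+\dfrac1L\,W_0\Big(\dfrac{bL\,q^{\,a-bq/(1-q)}}{1-q}\Big)&\text{if }a>1,\ 0<q<1.
\end{cases}
$$

Here $L\triangleq\log(1/q)$, and $W_0$ is the Lambert function, so that $W_0(t)e^{W_0(t)}=t$ for $t\ge0$.

In the third case, put $z\triangleq S-a+bq/(1-q)$. The equation defining $W_0$ becomes $zL\,q^{-z}=bL\,q^{S-z}/(1-q)$, that is,

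$$
bq-(a-S)(1-q)=bq^{S}.\tag{2.1}
$$

This identity is all we need from the Lambert function. It implies $S\le a$, since $S>a>1$ would put the left side above $bq$ and the right side below it. In the first two cases, $S\le a$ is immediate.

For $q=1$, the next lemma is Proposition 3.1 of Henzi and Dümbgen [5], and the substitution in (2.2) also comes from their paper. Convexity in $\log y$ is what allows us to treat every $q$ by a computation at the single point $y=q$.

**Lemma 2.1.** *Let $B\sim\mathrm{Beta}(a,b)$, $q\in(0,1]$, $0\le m\le S(a,b,q)$ and $c\triangleq a-m$. Then*

$$
y\longmapsto\frac{\mathbb P(B\ge y)}{y^{c}(1-y)^b}
$$

*is non-increasing on $(0,q]\cap(0,1)$.*

*Proof.* Lowering $m$ multiplies this function by a negative power of $y$, so we may take $m=S(a,b,q)$. Up to a positive constant, the function equals

$$
\psi(y)\triangleq\frac{b\int_y^1r^{a-1}(1-r)^{b-1}\,dr}{y^c(1-y)^b}=\int_0^1y^{-c}(1-s+sy)^{a-1}\,bs^{b-1}\,ds,\tag{2.2}
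$$

by the substitution $r=1-s+sy$. The last integral is smooth in $y>0$ and gives $\psi(1)=1$. If $a\le1$, its integrand is non-increasing in $y$, and we are done.

Let $a>1$. Since $t\mapsto\log(1-s+se^t)$ is convex, the integrand is the exponential of a convex function of $\log y$. Hence $\psi$ is convex in $\log y$, and it suffices to show that $\psi'(q)\le0$.

If $q=1$, then $\psi'(1)=(a-1)\frac b{b+1}-c=0$. If $q<1$, we differentiate the quotient in (2.2) and use (2.1):

$$
q(1-q)\,\psi'(q)=\big(bq-c(1-q)\big)\psi(q)-bq^m=bq^m\big(\psi(q)-\psi(1)\big).
$$

If $\psi'(q)$ were positive, this identity would give $\psi(q)>\psi(1)$, while convexity would give $\psi(q)<\psi(1)$. ∎

In other words, for $0<x\le y\le q$ with $y<1$,

$$
\mathbb P(B\ge y)\le\mathbb P(B\ge x)\Big(\frac yx\Big)^{c}\Big(\frac{1-y}{1-x}\Big)^{b}.\tag{2.3}
$$

Take $y=q=u$ and $x=c/(c+b)$, letting $x\downarrow0$ if $c=0$. This gives (1.1) with the additional term $\log\mathbb P(B\ge x)$ on the right, which is the Beta bound of [8, Lemma 2.1]. (At $u=1$ the tail vanishes.) For DPs it is more convenient to leave $x$ free, because it plays the role of the dual variable $\lambda$.

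**Corollary 2.2.** *In the setting of Lemma 2.1, let $v>0$ and $w\in\mathbb R$ satisfy $qv+(1-q)w\ge0$. For every $\lambda\ge0$ with $\lambda v<1$ and $\lambda w<1$,*

$$
\mathbb P\big(Bv+(1-B)w\ge0\big)\le(1-\lambda v)^{-c}(1-\lambda w)^{-b}.
$$

*Proof.* If $w\ge0$, the right side is at least $1$. Otherwise, let $y\in(0,1)$ solve $yv+(1-y)w=0$. The event is then $\{B\ge y\}$, and $y\le q$. Apply (2.3) with $x\triangleq y(1-\lambda v)\in(0,y]$, for which $1-x=(1-y)(1-\lambda w)$. ∎

## 3 Perturbed-KL for Dirichlet distributions and DPs

Let $\alpha>0$, let $\nu_0$ be a probability measure on $\Omega$, and let $X\sim\mathrm{DP}(\alpha\nu_0)$. Dirichlet distributions correspond to finite $\Omega$. The perturbation is now a measure $\eta$ of mass $m$, taken out of a prescribed part $\eta_0$ of $\alpha\nu_0$.

As in [8], we split $X$ into the contributions of $\eta_0$ and $\alpha\nu_0-\eta_0$, and condition on everything except their Beta-distributed relative weight. Corollary 2.2 then gives a product of two independent factors. The second has exactly the exponent required by (1.2), and Jensen's inequality adjusts the exponent of the first. This proves part (i) below. Part (ii), which is Theorem 3.1 of [8], is a weakening of it.

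**Theorem 3.1.** *Let $f:\Omega\to\mathbb R$ be continuous and $u\in[f_{\min},f_{\max})$. Let $\eta_0\le\alpha\nu_0$ be a measure carried by $\{f>u\}$, and put*

$$
a\triangleq\eta_0(\Omega),\qquad b\triangleq\alpha-a,\qquad f_0\triangleq\min_{\operatorname{supp}\eta_0}f,\qquad q\triangleq\frac{u-f_{\min}}{f_0-f_{\min}} .
$$

*Let $0\le m\le S(a,b,q)$. Then*

$$
\log\mathbb P\Big(\int f\,dX\ge u\Big)\le-(\alpha-m)\,\mathcal K_{\inf}\Big(\frac{\alpha\nu_0-\eta}{\alpha-m},u,f\Big)\tag{3.1}
$$

*holds for each of the following choices:*

*(i) $\eta=\frac ma\,\eta_0$;*

*(ii) $\eta$ is any minimizer of $\int f\,d\mu$ among the measures $\mu\le\eta_0$ of mass $m$.*

*The bound given by (i) is at least as tight as the one given by (ii).*

When $\eta_0=0$, it is understood that $m=0$ and $\eta=0$. When $m=\alpha$, the right side of (3.1) is read as $0$.

*Proof.* If $u=f_{\min}$ or $b=0$, then $f\ge u$ holds $\nu_0$-almost everywhere, so the right side of (3.1) is $0$ whatever $m$ and $\eta$ are. Assume therefore that $u>f_{\min}$ and $b>0$.

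Put $g\triangleq f-u$ and $c\triangleq a-m$. Fix $0\le\lambda<1/(f_{\max}-u)$ and let $h\triangleq-\log(1-\lambda g)$. By Lemma 1.1, it suffices to prove, for each such $\lambda$, that

$$
\mathbb P\Big(\int g\,dX\ge0\Big)\le\exp\Big(\int h\,d(\alpha\nu_0-\eta)\Big).\tag{3.2}
$$

For $m=0$, this follows from (1.2) and Markov's inequality applied to $e^{\lambda\int g\,dG}$, where $G\sim\mathcal G(\alpha\nu_0)$. So let $m>0$. Then $a>0$, and $q\in(0,1]$ because $f_0\ge u$.

*(i)* Realize $X$ as the normalized sum of independent processes $G_1\sim\mathcal G(\eta_0)$ and $G_2\sim\mathcal G(\alpha\nu_0-\eta_0)$. Then $\int g\,dX=BV+(1-B)W$, where

$$
B\triangleq\frac{G_1(\Omega)}{G_1(\Omega)+G_2(\Omega)}\sim\mathrm{Beta}(a,b),\qquad V\triangleq\frac{\int g\,dG_1}{G_1(\Omega)},\qquad W\triangleq\frac{\int g\,dG_2}{G_2(\Omega)}
$$

are independent. Almost surely, $V>0$, $\lambda V<1$, $\lambda W<1$ and

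$$
qV+(1-q)W\ge qf_0+(1-q)f_{\min}-u=0.
$$

We apply in turn Corollary 2.2 conditionally on $(V,W)$, Jensen's inequality with the power $c/a\in[0,1]$, and (1.2):

$$
\begin{aligned}
\mathbb P\Big(\int g\,dX\ge0\Big)&\le\mathbb E\big[(1-\lambda V)^{-c}\big]\;\mathbb E\big[(1-\lambda W)^{-b}\big]\\
&\le\mathbb E\big[(1-\lambda V)^{-a}\big]^{c/a}\;\mathbb E\big[(1-\lambda W)^{-b}\big]\\
&=\exp\Big(\frac ca\int h\,d\eta_0+\int h\,d(\alpha\nu_0-\eta_0)\Big).
\end{aligned}
$$

This is (3.2) for $\eta=\frac ma\eta_0$.

*(ii)* It remains to check that a minimizer $\eta$ satisfies $\int h\,d\eta\le\frac ma\int h\,d\eta_0$, which also proves the last assertion of the theorem. If $m=a$, then $\eta=\eta_0$ and equality holds.

Otherwise, let $\theta\triangleq\max_{\operatorname{supp}\eta}f$. Then $f\ge\theta$ almost everywhere for $\eta_0-\eta$. If not, both $\eta(\{f>\theta'\})$ and $(\eta_0-\eta)(\{f<\theta'\})$ would be positive for some $\theta'<\theta$, and moving a little mass from the first set to the second would lower $\int f\,d\eta$. Since $h$ is a non-decreasing function of $f$, it follows that

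$$
\frac1m\int h\,d\eta\le-\log\big(1-\lambda(\theta-u)\big)\le\frac1{a-m}\int h\,d(\eta_0-\eta).
$$

This rearranges to the required inequality. ∎

**Remark 3.2.** Part (i) can be strictly tighter than part (ii). On three points, take $\alpha\nu_0=(1,1,1)$, $f=(0,3,6)$, $u=2$ and $\eta_0=(0,1,1)$. Then $q=2/3$ and (2.1) reads $S=3(2/3)^S$, so $m=3/2$ is admissible.

With (ii), $\alpha\nu_0-\eta=(1,0,\frac12)$. The normalized mean of $f$ is $2=u$, so (3.1) is vacuous. With (i), $\alpha\nu_0-\eta=(1,\frac14,\frac14)$. The normalized mean is $3/2<u$, so the right side of (3.1) is negative.

## 4 Conclusion

The perturbed KL bounds of [8] follow from the convexity of the normalized Beta tail in $\log y$ and from Jensen's inequality applied to the Markov–Krein identity. The Lambert function enters only through (2.1), which makes $\psi'(q)$ a positive multiple of $\psi(q)-\psi(1)$. The proof also shows that the perturbation need not be confined to the lowest values of $f$ within $\eta_0$.

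## 5 Appendix

*Proof of Lemma 1.1.* Put $g\triangleq f-u$, $\Lambda\triangleq1/(f_{\max}-u)$ and $\varphi(\lambda)\triangleq\int\log(1-\lambda g)\,d\nu$.

Let $\mu$ be a probability measure with $\int g\,d\mu\ge0$ and $\mathrm{KL}(\nu\|\mu)<\infty$. For $0\le\lambda<\Lambda$, Jensen's inequality gives

$$
\varphi(\lambda)-\mathrm{KL}(\nu\|\mu)=\int\log\frac{1-\lambda g}{d\nu/d\mu}\,d\nu\le\log\int(1-\lambda g)\,d\mu\le0.
$$

Hence $\sup_{[0,\Lambda)}\varphi\le\mathcal K_{\inf}(\nu,u,f)$.

For the converse, we may assume $\int g\,d\nu<0$, since otherwise $\mathcal K_{\inf}(\nu,u,f)=0=\varphi(0)$. Define

$$
D(\lambda)\triangleq-\int\frac g{1-\lambda g}\,d\nu,\qquad0\le\lambda\le\Lambda,
$$

the integrand being $+\infty$ where $\lambda g=1$. Then $D(0)>0$ and $D$ is continuous on $[0,\Lambda)$. By monotone convergence, $D(\lambda)\downarrow D(\Lambda)$ as $\lambda\uparrow\Lambda$.

Let $\lambda$ be a zero of $D$ in $[0,\Lambda)$ if there is one, and let $\lambda=\Lambda$ otherwise. In both cases $D(\lambda)\ge0$, so $1-\lambda g>0$ holds $\nu$-almost everywhere. For a maximizer $\omega$ of $f$, set

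$$
\mu\triangleq\frac{\nu}{1-\lambda g}+\lambda D(\lambda)\,\delta_\omega .
$$

Since $\frac1{1-\lambda g}=1+\frac{\lambda g}{1-\lambda g}$, this is a probability measure. Moreover, $\int g\,d\mu=(\lambda/\Lambda-1)D(\lambda)=0$ and $d\nu/d\mu\le1-\lambda g$. Therefore

$$
\mathcal K_{\inf}(\nu,u,f)\le\mathrm{KL}(\nu\|\mu)\le\varphi(\lambda).
$$

This finishes the proof if $\lambda<\Lambda$. If $\lambda=\Lambda$, concavity of the logarithm gives $\varphi(s\Lambda)\ge s\varphi(\Lambda)$ for $0<s<1$, so $\varphi(\Lambda)\le\sup_{[0,\Lambda)}\varphi$. ∎
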